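# Sharp Cost Enclosures and Termwise Error Bounds for Certified Reduced Basis Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the certification of quadratic cost functionals constrained by symmetric, coercive, affinely parametrized partial differential equations. Our bounds use the Riesz representers that reduced basis methods already compute to evaluate residual norms. For parametrically coercive elliptic problems with finitely many observed outputs, we compute the exact range of the cost over all models consistent with these data. This range lies inside the intervals that the bounds of Qian, Grepl, Veroy, and Willcox and of Keil et al. give with the min-theta constant. Without these two restrictions, and also for time-discrete parabolic problems, we construct a surrogate with rigorous product-type bounds for the cost and its gradient. All bounds are governed by a *termwise* approximation error, in which each term of the operator may use its own element of the reduced space. For the compliance of the undiscretized thermal block with $P$ parameters and fixed contrast, $N$ greedy snapshots then certify the cost to $O(N^{-\beta})$, with $\beta>0$ and the constant independent of $P$. The Galerkin cost has a worst-case error bounded away from zero unless $N$ grows in proportion to $P$.

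**Key words.** reduced basis methods, error bounds, PDE-constrained optimization, trust region methods, optimal recovery

**AMS subject classifications.** 49K20, 65K10, 65M15, 65N15

## 1. Introduction.

Optimization under a partial differential equation (PDE) constraint requires many evaluations of a cost and its gradient. A reduced basis (RB) model makes these evaluations cheap, and an error bound tells a trust region method where they can be relied upon. The sharpness of this bound limits how far the optimizer can move between two high-fidelity solves.

Qian, Grepl, Veroy, and Willcox [17, Theorems 4, 5, 9, 10] gave such bounds for quadratic costs with elliptic and parabolic constraints. Their gradient bound is of first order in the residuals, and they note that lower bounds for the cost and gradient errors were not available. Keil et al. [12] removed the lower-order term from the cost bound by a dual correction and obtained higher-order gradient bounds from reduced sensitivities. Bounds for the Hessian and the optimal parameter appear in [3], and recent parabolic variants in [11, 13]. In these works the state is approximated by one element of the reduced space $V$, so the accuracy is tied to the distance of the state from $V$.

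We show that the same offline solves support stronger conclusions. Let the inner product be a sum of semidefinite forms $b^q$, such as the subdomain contributions to an energy. We replace

$$\min_{v\in V}\sum_q b^q(u-v,u-v)\qquad\text{by}\qquad \sum_q\min_{v\in V} b^q(u-v,u-v).$$

The second quantity never exceeds the first and can be far smaller. After formulating the problem in section 2, we make the following contributions.

1. For parametrically coercive elliptic problems with finitely many outputs, Theorem 3 gives the smallest interval for the cost that the offline data can certify. It bounds the width from both sides by termwise errors. It also gives the best upper and lower bounds on the RB cost error obtainable from these data.
2. In the general elliptic and parabolic settings of [17], Theorems 4 and 7 give cost and gradient bounds controlled by products of termwise errors. For elliptic problems with analytic parameter dependence, the gradient bound is quadratic in the worst-case termwise error, up to a logarithmic factor, without sensitivity snapshots (Corollary 6).
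3. For the thermal block compliance at fixed contrast, Theorem 9 shows that the number of snapshots needed for a given certified accuracy is bounded independently of the number of parameters. No error bound for the Galerkin cost, however sharp, has this property.

Section 4 shows how the bounds enter a trust region method.

Several ingredients are classical. The operators $K_q$ below are Krein's minimal extensions [14], which also underlie the method of intermediate problems [4]. The comparison operators built from them are abstract forms of the Hashin–Shtrikman principles [10]. The idea of considering all models consistent with given data comes from optimal recovery, and it has a close relative in Gauss-type quadrature bounds [8]. Other ways to strengthen RB certificates include bound conditioners [18] and complementary energy principles [19], which require additional operators or dual fields. Localized RB methods [2] restrict global snapshots to subdomains and couple the pieces through a discontinuous Galerkin discretization. Here a similar localization arises from the data of the standard estimator, with the discretization unchanged.

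## 2. Problem formulation.

### 2.1. Preliminaries.

Let $X$ be a real Hilbert space with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$. It is usually a finite element (FE) space, but we do not require finite dimension. The parameter $\mu$ ranges over a compact convex set $\mathcal D\subset\mathbb R^P$.

As in [17], the forms $a(\cdot,\cdot;\mu)=\sum_{q\le Q_a}\Theta_a^q(\mu)a^q$, $m$, and $d$ are bounded and symmetric, and we take each $a^q$ symmetric. The forms $m$ and $d$ are positive semidefinite, and

$$a(v,v;\mu)\ge\alpha\|v\|^2$$

with a known $\alpha=\alpha_{LB}(\mu)\ge\alpha_0>0$. The functionals $f(\mu)=\sum_{q\le Q_f}\Theta_f^q(\mu)f^q$ and $\ell$ are bounded. The coefficient functions and the regularization term $\lambda\mathcal R(\mu)$ are $C^2$ near $\mathcal D$.

We identify functionals with their Riesz representers and the forms $a,m,d$ with self-adjoint operators $A,M,D$ on $X$. We put $\gamma_d=\|D\|$. The argument $\mu$ is usually omitted, and a prime denotes the derivative in a fixed direction $\nu\in\mathbb R^P$.

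**Definition 1.** A *splitting* is a family of parameter-independent symmetric positive semidefinite forms $b^1,\dots,b^Q$, with operators $B_q$, such that

$$\sum_qB_q=I,\qquad A=\sum_q\theta_q(\mu)B_q,\qquad M=\sum_q\omega_qB_q,\qquad D=D_0+\sum_q\delta_qB_q. \tag{1}$$

Here $D_0=\sum_{j\le n_o}(g_j,\cdot)g_j$ with given $g_j\in X$, the coefficients are real, and the $\theta_q$ are $C^2$. The condition on $M$ is dropped for elliptic problems. We write $\theta_-=\min_q\theta_q$ and $\theta_+=\max_q\theta_q$.

Two constructions are of interest.

(a) Suppose that $a$ is parametrically coercive, that is, $a^q\ge0$ and $\Theta_a^q>0$, and that $(\cdot,\cdot)=a(\cdot,\cdot;\bar\mu)$. Take $b^q=\Theta_a^q(\bar\mu)a^q$. Then $\theta_->0$ is the min-theta coercivity bound. For a least-squares cost with $n_o$ outputs we have $D=D_0$. The elliptic experiments in [17] are of this type.

(b) A splitting always exists. Let $c^1,\dots,c^n$ list the forms $a^q,m,d$, and let $\gamma$ bound their norms. The $2n$ forms $(\gamma(\cdot,\cdot)\pm c^j)/(2\gamma n)$ satisfy (1) with $D_0=0$.

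We fix a splitting. The gain over earlier bounds depends on this choice.

### 2.2. Elliptic PDE-constrained optimization.

We minimize $J(\mu)=\mathcal J(u(\mu))$ over $\mathcal D$, where

$$\mathcal J(w)=(Dw,w)+(\ell,w)+\lambda\mathcal R(\mu),\qquad Au=f. \tag{2}$$

The dual solution is defined by $Ap=2Du+\ell$.

### 2.3. Parabolic PDE-constrained optimization.

We use $n_t$ backward Euler steps of length $\Delta t$. For sequences $w,v\in X^{n_t}$ put $(w,v)=\Delta t\sum_k(w^k,v^k)$ and

$$(\partial w)^k=\frac{w^k-w^{k-1}}{\Delta t},\qquad(\partial^*w)^k=\frac{w^k-w^{k+1}}{\Delta t},\qquad w^0=w^{n_t+1}=0.$$

Operators on $X$ act at each time level. For a given input $y$, the primal and dual solutions satisfy

$$(M\partial+A)u=(y(t^k)f)_k,\qquad(M\partial^*+A)p=2Du+\ell. \tag{3}$$

The cost is $J=\mathcal J(u)$, with (2) read in the space-time inner product.

## 3. Reduced basis method.

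Let $V=\operatorname{span}\{\zeta_1,\dots,\zeta_N\}$ be any subspace of $X$. In comparisons with [12, 17], $V$ contains their primal and dual spaces, and $u_N$, $p_N$, $J_N$ denote the Galerkin solutions and cost. The *offline data* are the vectors

$$\zeta_n,\qquad B_q\zeta_n,\qquad f^q,\qquad\ell,\qquad g_j.$$

We denote their span by $W$.

### 3.1. Elliptic problems.

#### 3.1.1. Approximation.

Let $\Pi_q$ be the orthogonal projection onto $B_q^{1/2}V$, and set

$$K_q=B_q^{1/2}\Pi_qB_q^{1/2},\qquad R=I-\sum_qK_q=\sum_q(B_q-K_q).$$

These operators are determined by the offline data. Indeed, $K_q=Z_qG_q^\dagger Z_q^*$, where $Z_qc=\sum_nc_nB_q\zeta_n$, the matrix $G_q$ has entries $(B_q\zeta_i,\zeta_j)$, and $\dagger$ denotes the pseudoinverse. In particular, $K_q$ maps into $W$ and vanishes on $W^\perp$.

The *termwise error* of $w\in X$ is the seminorm

$$|w|_V=\Big(\sum_q\min_{v\in V}b^q(w-v,w-v)\Big)^{1/2}.$$

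**Lemma 2.** *We have $0\le K_q\le B_q$, and $K_q=B_q$ on $V$. For all $w,v\in X$ and $c_q\in\mathbb R$,*

$$(Rw,w)^{1/2}=|w|_V\le\operatorname{dist}(w,V)\le\|w\|, \tag{4}$$

$$\Big|\sum_qc_q((B_q-K_q)w,v)\Big|\le\max_q|c_q|\;|w|_V|v|_V. \tag{5}$$

*Proof.* The first assertions follow from the definition of $K_q$. Moreover,

$$((B_q-K_q)w,w)=\|(I-\Pi_q)B_q^{1/2}w\|^2=\min_{v\in V}b^q(w-v,w-v).$$

Summation gives the equality in (4). Using the same $v$ in every term gives the inequality. The Cauchy–Schwarz inequality, applied to each form and then to the sum, gives (5). ∎

For real $s$ we define the comparison operator $A_s=\sum_q\theta_qK_q+sR$. It leaves $W$ and $W^\perp$ invariant, and

$$A_s-A=\sum_q(s-\theta_q)(B_q-K_q),\qquad A_s=sI+\sum_q(\theta_q-s)K_q. \tag{6}$$

With $A_\pm=A_{\theta_\pm}$, it follows that

$$\theta_-I\le A_-\le A\le A_+\le\theta_+I. \tag{7}$$

To obtain a differentiable surrogate, choose a $C^1$ function $\sigma(\mu)\ge\theta_+(\mu)$, for example a constant. Put $\tilde A=A_\sigma\ge A$ and $\tilde D=D_0+\sum_q\delta_qK_q$. We define $\tilde u,\tilde p\in W$ and $\tilde J$ by

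$$\tilde A\tilde u=f,\qquad\tilde A\tilde p=2\tilde D\tilde u+\ell,\qquad\tilde J=(\tilde D\tilde u,\tilde u)+(\ell,\tilde u)+\lambda\mathcal R. \tag{8}$$

#### 3.1.2. A posteriori error estimation.

Call a family of self-adjoint operators $\hat B_q\ge0$ *consistent* if $\sum_q\hat B_q=I$ and $\hat B_q=B_q$ on $V$ for every $q$. Such a family produces the same offline data as the true one. If $\theta_->0$ and $D=D_0$, it has a state $\hat u=(\sum_q\theta_q\hat B_q)^{-1}f$ and a cost $\mathcal J(\hat u)$. Any certificate that relies only on the data and on Definition 1 must cover all these costs.

For $\theta_->0$ we define

$$\Gamma=\tfrac12(A_-^{-1}-A_+^{-1})\ge0,\qquad u_c=\tfrac12(A_-^{-1}+A_+^{-1})f,\qquad\rho=(\Gamma f,f)^{1/2},$$

and, with $\varphi(z)=\mathcal J(u_c+\Gamma^{1/2}z)$,

$$J_-=\min_{z\in W,\ \|z\|\le\rho}\varphi(z),\qquad J_+=\max_{z\in W,\ \|z\|\le\rho}\varphi(z). \tag{9}$$

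**Theorem 3.** *Assume $\theta_->0$ and $D=D_0$. Put $\kappa=\theta_+-\theta_-$ and $\chi=\theta_+/\theta_-$.*

(i) *The set of costs of the consistent families is exactly $[J_-,J_+]$. In particular, $J_-\le J\le J_+$.*

(ii) *This interval is contained in the intervals for $J$ given by* [17, Theorem 4] *and by the dual-corrected bound of* [12], *both evaluated with $\alpha_{LB}=\theta_-$.*

(iii) *Its width satisfies*

$$\frac{\kappa}{5\chi}|u|_V|p|_V\le J_+-J_-\le\kappa\chi\,|u|_V|p|_V+\gamma_d(\chi-1)^2|u|_V^2. \tag{10}$$

*Proof.* We first show that the operators $\sum_q\theta_q\hat B_q$ are exactly the self-adjoint operators $T$ with $A_-\le T\le A_+$. Every consistent family has the same $K_q$, so one inclusion is (7).

For the converse we may assume $\kappa>0$. Given $T$, put $Y=(T-A_-)/\kappa$, so that $0\le Y\le R$. Since $R$ vanishes on $V$, so do $Y$ and $R-Y$. Choose indices $q_\pm$ with $\theta_{q_\pm}=\theta_\pm$, and set

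$$\hat B_{q_+}=K_{q_+}+Y,\qquad\hat B_{q_-}=K_{q_-}+R-Y,\qquad\hat B_q=K_q\ \text{ otherwise}.$$

This family is consistent, and $\sum_q\theta_q\hat B_q=A_-+\kappa Y=T$.

Inversion reverses the order of positive definite operators. Hence $T^{-1}-\frac12(A_-^{-1}+A_+^{-1})$ ranges over all self-adjoint operators between $-\Gamma$ and $\Gamma$. These are the operators $\Gamma^{1/2}S\Gamma^{1/2}$ with $S=S^*$ and $\|S\|\le1$. The vectors $S\Gamma^{1/2}f$ lie in the ball of radius $\rho$, and multiples of reflections $S$ produce every point of that ball. The consistent states therefore form the ellipsoid

$$\mathcal E=\{u_c+\Gamma^{1/2}z:\ z\in X,\ \|z\|\le\rho\}.$$

Since $g_j,\ell\in W$ and $\Gamma^{1/2}$ leaves $W^\perp$ invariant, $\varphi(z)$ depends only on the component of $z$ in $W$. The ball in $W$ is compact and connected, which proves (i).

The Galerkin solutions, their residuals, and $\gamma_d$ are the same for all consistent families, and $\theta_-$ is a coercivity bound for each family. Each interval in (ii) thus contains every consistent cost. Hence (ii) follows from (i).

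For (iii), put $E_-=A-A_-$ and $E_+=A_+-A$. Expanding $AA_\pm^{-1}A$ gives

$$2A\Gamma A=\kappa R+E_-A_-^{-1}E_--E_+A_+^{-1}E_+.$$

By (4)–(7), $(A_-^{-1}E_-w,E_-w)\le\kappa^2|w|_V^2/\theta_-$. Since $A_+\ge\theta_+R$, we also have

$$(A_+^{-1}E_+w,E_+w)=\sup_v\,[2(E_+w,v)-(A_+v,v)]\le\sup_v\,[2\kappa|w|_V|v|_V-\theta_+|v|_V^2]\le\frac{\kappa^2}{\theta_+}|w|_V^2.$$

Consequently,

$$\kappa\chi^{-1}|w|_V^2\le2\|\Gamma^{1/2}Aw\|^2\le\kappa\chi|w|_V^2\qquad\forall w\in X. \tag{11}$$

Write $u=u_c+\Gamma^{1/2}z_0$ with $\|z_0\|\le\rho$. Then

$$\varphi(z)=J+(g,z-z_0)+(H(z-z_0),z-z_0),\qquad g=\Gamma^{1/2}Ap,\qquad H=\Gamma^{1/2}D\Gamma^{1/2}\ge0.$$

Thus $J_+-J_-\le2\rho\|g\|+4\rho^2\|H\|$. As $\rho=\|\Gamma^{1/2}Au\|$, (11) yields

$$\kappa\chi^{-1}|u|_V|p|_V\le2\rho\|g\|\le\kappa\chi|u|_V|p|_V,\qquad4\rho^2\le2\kappa\chi|u|_V^2.$$

By (7), $\|H\|\le\gamma_d\kappa/(2\theta_-\theta_+)$, and the upper bound in (10) follows.

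For the lower bound, use $\varphi(z)-\varphi(-z)=2(\nabla\varphi(0),z)$ and $\frac12(\varphi(z)+\varphi(-z))-\varphi(0)=(Hz,z)$. These identities show that $2\rho\|\nabla\varphi(0)\|$ and $\rho^2\|H\|$ are both at most $J_+-J_-$. Since $g=\nabla\varphi(0)+2Hz_0$, we obtain $2\rho\|g\|\le5(J_+-J_-)$. ∎

Theorem 3 gives the two-sided estimate

$$\operatorname{dist}(J_N,[J_-,J_+])\le|J-J_N|\le\max_\pm|J_\pm-J_N|.$$

Each side is attained by a consistent family. The lower bound is zero precisely when the data cannot exclude $J=J_N$.

A layered rod shows how much can be gained. Let $X=\{v\in H^1(0,1):v(1)=0\}$, $f(v)=v(0)$, and $\theta_q=\mu_q>0$, and let $b^q(w,v)$ be the integral of $w_xv_x$ over the $q$th of $P$ layers. Then $u_x=-1/\mu_q$ on that layer, so the solutions span a space of dimension $P$. Yet a single snapshot gives $|u(\mu)|_V=0$, and hence $J_-=J_+$, for every $\mu$.

We now drop the assumptions of Theorem 3 and include the gradient. Put

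$$\kappa_0=\sigma-\theta_-,\quad\kappa_1=\max_q|\sigma'-\theta_q'|,\quad\gamma_1=\max_q|\theta_q'|,\quad\kappa_d=\max_q|\delta_q|,\quad\tilde\gamma=\gamma_d+\kappa_d.$$

Let $\eta(w)=\eta^*(w)=\kappa_0|w|_V$. These two seminorms will differ in the parabolic case. We define the computable quantities

$$\begin{aligned}
\Delta_0&=\eta(\tilde u)/\alpha,&U_0&=|\tilde u|_V+\Delta_0,\\
\Delta_1&=\big(\kappa_1|\tilde u|_V+\eta(\tilde u')+\gamma_1\Delta_0\big)/\alpha,\qquad&U_1&=|\tilde u'|_V+\Delta_1.
\end{aligned}$$

**Theorem 4.** *For every splitting, every $V$, every $\mu\in\mathcal D$, and every direction $\nu$,*

$$|J-\tilde J|\le\Delta^J:=U_0\eta^*(\tilde p)+\tilde\gamma\Delta_0^2+\kappa_dU_0^2, \tag{12}$$

$$|J'-\tilde J'|\le\Delta^\nabla:=\kappa_1U_0|\tilde p|_V+U_1\eta^*(\tilde p)+U_0\eta^*(\tilde p')+2\tilde\gamma\Delta_0\Delta_1+2\kappa_dU_0U_1. \tag{13}$$

*With $\varepsilon_0=|u|_V+|p|_V$ and $\varepsilon_1=|u'|_V+|p'|_V$,*

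$$\Delta^J\le C|u|_V\,\varepsilon_0,\qquad\Delta^\nabla\le C\varepsilon_0(\varepsilon_0+\varepsilon_1), \tag{14}$$

*where $C$ depends only on upper bounds for $1/\alpha$, $\kappa_0$, $\kappa_1$, $\gamma_1$, and $\tilde\gamma$.*

*Proof.* Let $e=u-\tilde u$, $E=\tilde A-A$, and $F=D-\tilde D$. By (5) and (6),

$$\begin{aligned}
|(Ew,v)|&\le\eta(w)|v|_V,\qquad&|(Ew,v)|&\le|w|_V\,\eta^*(v),\\
|(E'w,v)|&\le\kappa_1|w|_V|v|_V,&|(Fw,v)|&\le\kappa_d|w|_V|v|_V.
\end{aligned} \tag{15}$$

Also $\|A'\|\le\gamma_1$, $\|\tilde A'\|\le\gamma_1+\kappa_1$, and $\|\tilde D\|\le\tilde\gamma$. The error satisfies

$$Ae=E\tilde u,\qquad Ae'=E'\tilde u+E\tilde u'-A'e.$$

Testing with $e$ and $e'$ gives $\|e\|\le\Delta_0$ and $\|e'\|\le\Delta_1$. Hence $|u|_V\le U_0$ and $|u'|_V\le U_1$.

We also have $\tilde Ae=Eu$, so $(2\tilde D\tilde u+\ell,e)=(\tilde Ae,\tilde p)=(Eu,\tilde p)$. Expanding the cost yields

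$$J-\tilde J=(Eu,\tilde p)+(\tilde De,e)+(Fu,u),$$

and differentiation yields

$$J'-\tilde J'=(E'u,\tilde p)+(Eu',\tilde p)+(Eu,\tilde p')+2(\tilde De,e')+2(Fu,u').$$

Applying (15) to each term proves (12) and (13).

For (14) we use the equations

$$\tilde Ae=Eu,\qquad\tilde A^*(p-\tilde p)=E^*p+2Fu+2\tilde De. \tag{16}$$

Adjoints are written out for later use. Since $\tilde A\ge\alpha I$, these equations and (15) give $\|e\|\le C|u|_V$ and $\|p-\tilde p\|\le C\varepsilon_0$. Differentiating (16) gives, in the same way,

$$\|e'\|+\|p'-\tilde p'\|\le C(\varepsilon_0+\varepsilon_1).$$

By (4) and the triangle inequality,

$$\Delta_0+U_0\le C|u|_V,\qquad|\tilde p|_V\le C\varepsilon_0,\qquad\Delta_1+U_1+|\tilde p'|_V\le C(\varepsilon_0+\varepsilon_1).$$

Inserting these estimates in (12) and (13) proves (14). ∎

Taking $\nu$ to be each coordinate vector bounds the full gradient. By (4), $|u|_V\le\|u-u_N\|$ and $|p|_V\le\|p-p_N\|$, and the same holds for reduced sensitivities in $V$. Thus (14) retains the orders of the bounds in [12, 17], with each Galerkin error replaced by a termwise error. We also obtain the computable lower bound $|J'-J_N'|\ge|\tilde J'-J_N'|-\Delta^\nabla$, which is within $2\Delta^\nabla$ of the true error.

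A standard fact from polynomial approximation removes the sensitivities from (14).

**Lemma 5.** *Let $w:[0,1]\to X$ have a holomorphic extension, bounded by $C_0$, to the complex $r_0$-neighborhood of $[0,1]$. If $\varepsilon>0$ and $\|w\|\le\varepsilon$ on $[0,1]$, then $\|\frac{dw}{dt}(0)\|\le C\varepsilon\log^2(2+1/\varepsilon)$ with $C=C(C_0,r_0)$.*

*Proof.* Let $v$ be a unit vector. The Chebyshev truncation of $(w(t),v)$ of degree $n$ has $C^1[0,1]$ error at most $C\tau^n$, where $\tau=\tau(r_0)<1$. Markov's inequality for polynomials then bounds the derivative of $(w(t),v)$ by $2n^2(\varepsilon+C\tau^n)+C\tau^n$. Take $n=\lceil\log(2+1/\varepsilon)/\log(1/\tau)\rceil$. ∎

**Corollary 6.** *Let the $\theta_q$ and $\Theta_f^q$ be real analytic near $\mathcal D$, and let $\nu$ be a difference of two points of $\mathcal D$. If $\varepsilon>0$ and $\varepsilon_0\le\varepsilon$ throughout $\mathcal D$, then*

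$$\Delta^\nabla\le C\varepsilon^2\log^2(2+1/\varepsilon)\quad\text{throughout }\mathcal D,$$

*with $C$ independent of $V$ and $\varepsilon$.*

*Proof.* By a Neumann series, $u$ and $p$ extend boundedly and holomorphically to a complex neighborhood of $\mathcal D$. Write $\nu=(\mu^a-\mu)-(\mu^b-\mu)$ with $\mu^a,\mu^b\in\mathcal D$. Apply Lemma 5 to $R^{1/2}u$ and $R^{1/2}p$ on the segments from $\mu$ to $\mu^a$ and to $\mu^b$. Since $\|R\|\le1$, this gives $\varepsilon_1\le C\varepsilon\log^2(2+1/\varepsilon)$ uniformly in $V$. Now use (14). ∎

### 3.2. Parabolic problems.

#### 3.2.1. Approximation.

Put $\omega=1+\max_q\omega_q$, $\kappa_m=\omega-\min_q\omega_q$, and

$$\tilde M=\sum_q\omega_qK_q+\omega R.$$

As in (6), $\tilde M\ge M+R$. We define $\tilde u$, $\tilde p$, and $\tilde J$ by replacing $M,A,D$ with $\tilde M,\tilde A,\tilde D$ in (3) and in the cost. All time levels of $\tilde u$ and $\tilde p$ lie in $W$.

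#### 3.2.2. A posteriori error estimation.

For sequences, let $|w|_V^2=\Delta t\sum_k|w^k|_V^2$ and

$$\eta(w)=\kappa_0|w|_V+\kappa_m|\partial w|_V,\qquad\eta^*(w)=\kappa_0|w|_V+\kappa_m|\partial^*w|_V.$$

**Theorem 7.** *With these definitions, (12) and (13) hold for the parabolic problem. So does (14), with $C$ depending also on $\kappa_m/\Delta t$. If in addition $|d(w,v)|\le c_d\|w\|\,m(v,v)^{1/2}$ for all $w,v\in X$, then*

$$\Delta^J\le C\big(|u|_V+|\partial u|_V\big)\big(|u|_V+|\partial u|_V+|p|_V+|\partial^*p|_V\big) \tag{17}$$

*with $C$ independent of $V$, $\Delta t$, and $n_t$.*

The proof is in Appendix A. The additional condition holds for $L^2$-bounded observations, including the mean temperature used in [17].

### 3.3. Computational procedure.

For the splittings (a) and (b), the vectors $B_q\zeta_n$, $f^q$, and $\ell$ come from the Riesz solves that the primal and dual residual bounds on $V$ already require. At most $n_o$ further solves give the $g_j$. Their Gram matrix determines the matrices of all $K_q$ in an orthonormal basis of $W$. Such a basis is also used for stable residual evaluation [5].

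Let $\bar n=QN+Q_f+n_o+1\ge\dim W$. Evaluating (8) and (12) takes $O(\bar n^3)$ operations, and each direction in (13) adds $O(\bar n^2)$. Each parabolic time step also costs $O(\bar n^2)$. The values (9) require eigendecompositions of size at most $\bar n$ and two standard trust region subproblems [16].

No online operation depends on $\dim X$. The online work does exceed the $O(N^3+\bar n^2)$ of the residual bounds. One could instead use the Galerkin solution on all of $W$, but its residual bound would need up to $Q\bar n$ further Riesz solves.

## 4. Trust region framework.

We record, by a standard argument, that the new bounds yield a convergent method. At the iterate $\mu^k$, let $V$ contain $u(\mu^k)$ and $p(\mu^k)$, including all time levels in the parabolic case. Let $\hat J^k$ be the upper bound $\tilde J+\Delta^J$, or $J_+$ if Theorem 3 applies throughout $\mathcal D$. We use a sublevel set of $\hat J^k$ as the trust region.

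Put $s_k(t)=\operatorname{Proj}_{\mathcal D}(\mu^k-t\nabla J(\mu^k))-\mu^k$. Let $t_k$ be the largest $t\in\{1,\frac12,\frac14,\dots\}$ such that

$$\hat J^k(\mu^k+s_k(t))\le J(\mu^k)-\|s_k(t)\|_2^2/(2t). \tag{18}$$

The next iterate is any $\mu^{k+1}\in\mathcal D$ with $\hat J^k(\mu^{k+1})\le\hat J^k(\mu^k+s_k(t_k))$. No high-fidelity solve is spent on a rejected point.

**Proposition 8.** *The iteration is well defined, and $\sum_k\|s_k(1)\|_2^2\le C(J(\mu^0)-\min_{\mathcal D}J)$. Every accumulation point is stationary for $J$ on $\mathcal D$.*

*Proof.* By (4) and the Lipschitz continuity of $u$ and $p$, we have $\varepsilon_0(\mu)\le C\|\mu-\mu^k\|_2$. Hence (10) or (14) gives $J\le\hat J^k\le J+C\|\mu-\mu^k\|_2^2$, uniformly in $k$.

Since $\nabla J$ is Lipschitz and $\nabla J(\mu^k)\cdot s_k(t)\le-\|s_k(t)\|_2^2/t$, condition (18) holds for all $t$ below a fixed threshold. Thus $t_k\ge t_*>0$. Moreover, $\|s_k(t)\|_2/t$ is nonincreasing in $t$ [6]. Therefore

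$$J(\mu^{k+1})\le J(\mu^k)-\tfrac12t_*\|s_k(1)\|_2^2.$$

Summation and the continuity of the projected gradient finish the proof. ∎

## 5. Thermal block model problem.

We compare the new bounds with the Galerkin approach on a standard benchmark. Divide $\Omega=(0,1)^2$ into $P$ equal squares $\Omega_q$ of side $h=P^{-1/2}$. Fix $\Lambda>1$, and let

$$X=H_0^1(\Omega),\qquad b^q(w,v)=\int_{\Omega_q}\nabla w\cdot\nabla v,\qquad\theta_q=\mu_q,\qquad\mathcal D=[1,\Lambda]^P.$$

Take $f(v)=\int_\Omega v$ and the compliance $J=f(u)$, so that $p=u$. We use $\alpha=1$ and $\sigma=\Lambda$. The primal and dual snapshots coincide, so the dual correction of [12] vanishes. Given $\mu^1,\mu^2,\ldots\in\mathcal D$, let $V_i=\operatorname{span}\{u(\mu^j):j\le i\}$ and $V_0=\{0\}$.

**Theorem 9.** *There are constants $\beta,c,C>0$, depending only on $\Lambda$, with the following properties.*

(i) *For every sequence of parameters and every $N\ge1$,*

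$$\frac1N\sum_{i=1}^N|u(\mu^i)|_{V_{i-1}}^2\le CN^{-\beta}.$$

(ii) *Suppose that each $\mu^i$ maximizes over $\mathcal D$ the quantity $|\tilde u(\mu)|_{V_{i-1}}$ computed with $V_{i-1}$. Then, for $V=V_N$, all $\mu\in\mathcal D$, and all $\|\nu\|_\infty\le1$,*

$$J_+-J_-\le CN^{-\beta},\qquad\Delta^\nabla\le CN^{-\beta}\log^2(1+N).$$

(iii) *For every subspace $V\subset X$ of dimension $1\le N\le cP$, the Galerkin cost satisfies $\max_{\mathcal D}(J-J_N)\ge c$.*

By (10), part (i) bounds the average certified error at the successive iterates of any optimizer that keeps its snapshots. Part (iii) is a lower bound for every valid estimator of $J-J_N$.

The proof uses the following form of the determinant argument known from linear bandits [1].

**Lemma 10.** *Let $x_1,\dots,x_N$ lie in a Hilbert space, and let $Z$ be a subspace of dimension $n$. Then*

$$\sum_i\operatorname{dist}(x_i,\operatorname{span}\{x_j:j<i\})^2\le2n\log(1+N)\max_i\|x_i\|^2+2\sum_i\operatorname{dist}(x_i,Z)^2.$$

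*Proof.* By scaling, assume $\max_i\|x_i\|=1$. Let $S_i=\sum_{j\le i}(x_j,\cdot)x_j$ and $t_i=((I+S_{i-1})^{-1}x_i,x_i)\le1$. The $i$th squared distance on the left is at most $t_i\le2\log(1+t_i)$. The rank-one update formula gives $\prod_i(1+t_i)=\det(I+S_N)$.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $S_N$. They are at most $N$, so

$$\log\det(I+S_N)\le n\log(1+N)+\sum_{j>n}\lambda_j.$$

The last sum is at most $\sum_i\operatorname{dist}(x_i,Z)^2$ by the Eckart–Young theorem. ∎

*Proof of Theorem 9.* (i) We use Meyers' estimate [15], which holds on Lipschitz domains [9]. It provides $r\in(2,\infty)$ and $C$, depending only on $\Lambda$, such that $\|\nabla u\|_{L^r(\Omega)}\le C$ for our right-hand side and every measurable conductivity with values in $[1,\Lambda]$. Put $s=1-2/r\in(0,1)$.

Fix an integer $k\ge3$ and divide each block into squares of side $h/k^2$. Let $\mathcal Z_q\subset L^2(\Omega_q)^2$ consist of the fields that are constant on each small square. It has dimension $2k^4$. Let $\Omega_q^\circ$ be the part of $\Omega_q$ at distance more than $h/k$ from its boundary.

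On $\Omega_q$ we have $-\Delta u=1/\mu_q$, so the components of $\nabla u$ are harmonic. Caccioppoli's inequality gives

$$\|\nabla^2u\|_{L^2(\Omega_q^\circ)}\le C\frac kh\|\nabla u\|_{L^2(\Omega_q)}.$$

By Poincaré's inequality, the averages over the small squares approximate $\nabla u$ in $L^2(\Omega_q^\circ)$ with error at most $Ck^{-1}\|\nabla u\|_{L^2(\Omega_q)}$. The sets $\Omega_q\setminus\Omega_q^\circ$ have total measure at most $4/k$. There we approximate by zero, and Hölder's inequality bounds the total squared error by $Ck^{-s}$. Thus

$$\sum_q\operatorname{dist}(\nabla u(\mu)|_{\Omega_q},\mathcal Z_q)^2\le Ck^{-s}\qquad\forall\mu\in\mathcal D.$$

With $u_i=u(\mu^i)$, we also have

$$\sum_q\max_i\|\nabla u_i\|_{L^2(\Omega_q)}^2\le\int_\Omega\max_i|\nabla u_i|^2\le\Big(\sum_i\|\nabla u_i\|_{L^r(\Omega)}^r\Big)^{2/r}\le CN^{1-s}.$$

Apply Lemma 10 to $x_i=\nabla u_i|_{\Omega_q}$ and sum over $q$. This gives

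$$\frac1N\sum_i|u_i|_{V_{i-1}}^2\le C\big(k^4N^{-s}\log(1+N)+k^{-s}\big).$$

The choice $k=3\lceil N^{s/5}\rceil$ proves (i) with $\beta=s^2/5$.

(ii) The equations $Ae=E\tilde u$ and $\tilde Ae=Eu$ give $\|e\|\le(\Lambda-1)\min\{|\tilde u|_V,|u|_V\}$. Hence $|u|_V$ and $|\tilde u|_V$ agree within a factor $\Lambda$. For all $\mu$ and all $i\le N$, the greedy choice then implies

$$|u(\mu)|_{V_N}\le|u(\mu)|_{V_{i-1}}\le\Lambda^2|u_i|_{V_{i-1}}.$$

By (i), $|u(\mu)|_{V_N}^2\le CN^{-\beta}$, and (10) bounds the width.

Along any segment in $\mathcal D$, parametrized by $t\in[0,1]$, the operator $A$ is affine with $\|dA/dt\|\le\Lambda-1$. So $u$ extends holomorphically to distance $1/(2\Lambda)$ from $[0,1]$, with norm at most $2\|f\|$. Also $\kappa_0\le\Lambda-1$ and $\kappa_1=\gamma_1=\|\nu\|_\infty$. The constant in Corollary 6 is therefore independent of $P$. Since $(\Lambda-1)\nu$ is a difference of two points of $\mathcal D$, the gradient estimate follows.

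(iii) We take $c\le1/64$, so that $h\le1/8$. Let $\bar u$ be the solution at $\bar\mu=(1,\dots,1)$, where $A=I$. Let $\mathcal I$ index the blocks contained in $[\frac14,\frac34]^2$. Their closures cover $[\frac38,\frac58]^2$. The function $\bar u$ does not depend on $P$, is smooth in $\Omega$, and is constant on no open set. Hence

$$\sum_{q\in\mathcal I}b^q(\bar u,\bar u)\ge c_0>0,\qquad b^q(\bar u,\bar u)\le C/P\quad(q\in\mathcal I).$$

For $q\in\mathcal I$, subtract from $\bar u|_{\Omega_q}$ its mean, extend by reflection to the concentric square of side $3h$, and multiply by a cutoff. This gives $v\in X$ with $\nabla v=\nabla\bar u$ on $\Omega_q$. By Poincaré's inequality and scaling, $\|v\|^2\le Cb^q(\bar u,\bar u)$. Testing $B_q\bar u$ with $v$ shows that $\|B_q\bar u\|^2\ge b^q(\bar u,\bar u)/C$.

Let $\nu_q$ be independent random signs for $q\in\mathcal I$, and zero otherwise. Then $u'(\bar\mu)=-\sum_q\nu_qB_q\bar u$. For an orthonormal basis $(\zeta_n)$ of $V$,

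$$\mathbb E\operatorname{dist}(u'(\bar\mu),V)^2=\sum_{q\in\mathcal I}\Big(\|B_q\bar u\|^2-\sum_nb^q(\bar u,\zeta_n)^2\Big)\ge c_1-\frac{CN}P$$

with an absolute constant $c_1>0$. Here we used $b^q(\bar u,\zeta_n)^2\le b^q(\bar u,\bar u)\,b^q(\zeta_n,\zeta_n)$ and $\sum_qb^q(\zeta_n,\zeta_n)=1$. If $N/P$ is small enough, some choice of signs therefore gives $\operatorname{dist}(u'(\bar\mu),V)^2\ge c_1/2$.

Let $\varepsilon=\max_{\mathcal D}\operatorname{dist}(u,V)$, which is then positive. As in Corollary 6, apply Lemma 5 on two segments, now to the component of $u$ orthogonal to $V$. We obtain

$$(c_1/2)^{1/2}\le C\varepsilon\log^2(2+1/\varepsilon),$$

and so $\varepsilon\ge c_2(\Lambda)>0$. Galerkin orthogonality gives $J-J_N=a(u-u_N,u-u_N;\mu)\ge\operatorname{dist}(u,V)^2$, which proves (iii). ∎

Parts (ii) and (iii) are compatible because $W$ can have dimension about $PN$. The saving lies in the high-fidelity work. For a fixed small tolerance, the new bounds need $O(1)$ snapshots and $O(P)$ Riesz solves. The Galerkin approach needs at least of order $P$ basis functions, for which the standard estimator performs of order $P^2$ Riesz solves. The exponent $\beta$ obtained here is small, and we do not claim that it is sharp.

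## 6. Conclusions.

The offline data of residual-based RB estimators certify more than residual norms reveal. For parametrically coercive elliptic problems with finitely many outputs, we have determined exactly what they imply about a quadratic cost. For general affine elliptic and parabolic problems with symmetric coercive forms, they give cost and gradient bounds governed by termwise errors. On the thermal block at fixed contrast, this removes the dependence of the snapshot count on the number of parameters. We have proved optimality only for the elliptic cost enclosure. The analysis assumes exact arithmetic, and the balance between fewer snapshots and higher online cost remains to be tested numerically.

## Appendix A. Parabolic a posteriori error estimation.

*Proof of Theorem 7.* For every self-adjoint $T\ge0$ on $X$, summation by parts gives

$$(T\partial w,w)=\tfrac12(Tw^{n_t},w^{n_t})+\tfrac12\sum_k\big(T(w^k-w^{k-1}),w^k-w^{k-1}\big)\ge0. \tag{19}$$

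Hence $\mathcal A=M\partial+A$, $\tilde{\mathcal A}=\tilde M\partial+\tilde A$, and their adjoints are coercive with constant $\alpha$. Their parameter derivatives are $A'$ and $\tilde A'$. Put

$$E=\tilde{\mathcal A}-\mathcal A=(\tilde M-M)\partial+\tilde A-A.$$

Since $\partial$ commutes with operators on $X$, (5) and the Cauchy–Schwarz inequality in time give (15) with the new $\eta$ and $\eta^*$.

The proof of (12) and (13) uses the coercivity of $A$ and $\tilde A$ but not their symmetry. It therefore applies with $\mathcal A$ and $\tilde{\mathcal A}$ in their place. The proof of (14) applies as well, because $\eta(w)$ and $\eta^*(w)$ are at most $(\kappa_0+2\kappa_m/\Delta t)|w|_V$.

It remains to prove (17). With $z=p-\tilde p$, the equations (16) can be written as

$$\tilde{\mathcal A}e=Eu,\qquad\tilde{\mathcal A}^*z=E^*p+2De+2F\tilde u. \tag{20}$$

Coercivity gives

$$\alpha\|e\|\le\eta(u),\qquad\alpha\|z\|\le\eta^*(p)+2\gamma_d\|e\|+2\kappa_d|\tilde u|_V.$$

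Because $\tilde M\ge M+R$, the seminorm $(\tilde Mv,v)^{1/2}$ dominates both $|v|_V$ and $(Mv,v)^{1/2}$. Test the equations (20) with $\partial e$ and $\partial^*z$, respectively. The terms containing $\tilde A$ on the left are nonnegative by (19). Using (15) and the assumption on $d$, we find

$$|\partial e|_V\le\eta(u),\qquad|\partial^*z|_V\le\eta^*(p)+2c_d\|e\|+2\kappa_d|\tilde u|_V.$$

The triangle inequality now gives

$$\Delta_0+U_0\le C\big(|u|_V+|\partial u|_V\big),\qquad\eta^*(\tilde p)\le C\big(|u|_V+|\partial u|_V+|p|_V+|\partial^*p|_V\big),$$

where $C$ depends only on $\alpha,\kappa_0,\kappa_m,\tilde\gamma$, and $c_d$. Substitution in (12) proves (17). ∎
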